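\documentclass{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\title{Mutation bursts at birth make birth-death rates estimable from one serially sampled alignment under an unknown relaxed clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When mutations arise in bursts at birth, time-dependent birth-death rates can be identified from the distribution of dated trees and their mutations. A study, however, has one alignment, and must date its tree with an uncertain clock model. Here, we show that under sampling through time neither a tree nor a parametric clock is needed. We assume smooth rates bounded above and below, neutral infinite-sites mutations with known ancestral states, and an unknown burst distribution that sometimes produces two or more mutations. The unknown clock rate has bounded moments and may depend in any way on the ancestry of a lineage, though not on its mutations. Pairwise comparisons within one alignment then estimate the birth, death and sampling rates with an error that is polynomially small in the number of sequences. If bursts are Poisson, or if all lineages share one smoothly varying mutation process, the estimators attain the minimax exponent. This exponent does not improve even when the true dated tree and the exact number of hidden births on every branch are revealed. If bursts never exceed one mutation, no consistent estimator exists.
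\end{abstract}

\section{Introduction}
Birth-death models are used to read the history of an epidemic, a cell population or a clade from the genomes of its members. In their time-dependent form \citep{kendall}, individuals divide at rate $\lambda$ and die at rate $\mu$. When data are collected through time, individuals are also sampled and removed at rate $\psi$. The usual analysis passes through a dated tree: a molecular clock converts mutations into time, and the rates are fitted to the branching times.

The second step has no unique answer. \citet{lp} and \citet{louca} found infinite families of rate trajectories, called congruent, that generate the same distribution of dated trees. Uniqueness can be regained by restricting the trajectories, for instance to piecewise polynomials \citep{lt}. \citet{ds} regained it by enlarging the data. Congruent models differ in their hidden births, which leave no node in the tree because one daughter has no sampled descendant \citep{bokma}. Dieselhorst and Stadler proved that the joint distribution of the dated tree and the numbers of hidden births on its branches determines all rates. Hidden births leave a trace in the sequences if births cause bursts of mutations \citep{manceau,douglas,db}, and they showed that for Poisson and gamma bursts this trace suffices.

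Their aim was inference from sequence data, and three obstacles remain on the way to it. First, a population has only one history, so the distribution of trees is never observed. Second, the dated tree is taken as given, although bursts break the proportionality between mutations and time on which dating rests. Third, evolution between births is taken to be absent or strictly clock-like, whereas clock rates vary among lineages \citep{drummond,lepage}. The last point threatens the principle itself, because a relaxed clock and hidden births both appear as overdispersed mutation counts.

Here, we remove all three obstacles for populations sampled through time. We work with neutral infinite-sites mutations and rates bounded above and below, where $\lambda$ and $\psi$ have $k\geq2$ bounded derivatives and $\mu$ has $k-1$. The burst distribution is unknown but must sometimes produce at least two mutations. The clock rate is an unknown random function of the ancestry of a lineage, with bounded moments and no dependence on the mutations. From one alignment of about $n$ sequences, the three rates can then be estimated at a fixed time with the following errors. The last row is a lower bound for an observer who has the data assumed by Dieselhorst and Stadler.

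\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Setting & $\lambda$ and $\psi$ & $\mu$ & Theorem\\
\hline
General bursts, relaxed clock & $n^{-1/8}$ & $n^{-1/16}$ & \ref{th:general}\\
Poisson bursts, relaxed clock & $n^{-k/(2k+3)+\gamma}$ & $n^{-(k-1)/(2k+3)+\gamma}$ & \ref{th:poisson}\\
Smooth bursts and common clock & $n^{-k/(2k+3)}$ & $n^{-(k-1)/(2k+3)}$ & \ref{th:common}\\
\hline
Dated tree and hidden births known & $(n\log n)^{-k/(2k+3)}$ & $(n\log n)^{-(k-1)/(2k+3)}$ & \ref{th:lower}\\
\hline
\end{tabular}
\end{center}

\noindent In the second row, which is our main result, $\gamma>0$ is arbitrary. Thus, with Poisson bursts, ignorance of the tree, its dates, the hidden births and the clock costs nothing in the exponent. We also show that the condition on burst sizes is necessary.

The proofs rest on two observations. Differentiating with respect to the date of the older sample in a pair transfers that date to the pair's common ancestor, whatever the clock does. This isolates short stretches of lineages. On a short stretch, the clock can be cancelled while births are retained, and for Poisson bursts it can be cancelled to any order.

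Several ingredients have precedents. Overdispersion of mutation counts has been used to measure cell divisions in parametric models \citep{werner,moeller}, and \citet{park} fit epidemic models to sequences without a tree. Our moment formulas are of the many-to-few type \citep{hr}. Unbiased estimation of an approximating polynomial is familiar from the estimation of functionals \citep[e.g.][]{wy}, and the smoothing and testing arguments are standard \citep{tsybakov}.

\section{Results}
We first specify the model. Time $\tau$ is measured backwards. The population starts from one individual at time $T>1$ and evolves until $\tau=0$. We call the complete record of births, deaths and samples the genealogy. A birth on the ancestral line of a sample is visible if the other daughter also has a sampled descendant, and hidden otherwise. We write $\sigma(\tau)$ for the probability that an individual alive at time $\tau$ has a sampled descendant, counting itself.

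Every mutation is neutral and hits a new site, and the ancestral sequence is known. The alignment consists of the date $\tau_i$ and the set $X_i$ of mutations of each sample $i$, with the sites in random order. We estimate the rates at a time $\tau_0\in(0,1)$, the unit of time being arbitrary. Samples with $\tau_i<1$ are called recent and the others old.

\begin{definition}[Admissible model]\label{def:model}
Fix an integer $k\geq2$ and constants $L\geq4$ and $L_1,L_2,\ldots\geq1$. A model is admissible if it has the following properties.
\begin{enumerate}
\item \emph{Rates.} The functions $\lambda,\mu,\psi$ take values in $[1/L,L]$ on $[0,T]$. On $[0,1]$, $\lambda$ and $\psi$ have $k$ continuous derivatives and $\mu$ has $k-1$, all bounded by $L$.
\item \emph{Bursts.} At a birth at time $\tau$, each daughter receives a number of new mutations with generating function $\phi_\tau(z)$. The two numbers may be dependent, but given the genealogy, different births are independent. For $\tau\in[0,1]$, a burst has mean at most $L$ and contains two or more mutations with probability at least $1/L$, and $\phi_\tau(z)$ is $L$-Lipschitz in $\tau$ for each $z\in[0,1]$.
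\item \emph{Clock.} The origin and the births carry independent uniform variables, which are independent of the genealogy and the bursts. Given all of these, single mutations arise on the ancestral lines of the samples as a Poisson process. Its rate at a point at time $\tau$ is $r(\tau,H,U)$. Here $H$ lists the births between the origin and that point (their times, the daughter followed, and whether they are visible), and $U$ lists the uniform variables of the origin and of those births. The measurable function $r\geq0$ is arbitrary, subject to
\[
\int r(\tau,H,U)^p\dd U\leq L_p\qquad\text{for all $\tau$, $H$ and $p=1,2,\ldots$}
\]
\end{enumerate}
\end{definition}

One uniform variable can encode whole random paths for both daughters. The definition therefore includes uncorrelated lognormal and exponential clocks, autocorrelated clocks with bounded moments, rates that change at hidden births, and rates driven by a shared environment. The rate need not be continuous in time. Bursts that affect only one randomly chosen daughter, as at a transmission, are included too. We ask one derivative less of $\mu$ because the death rates of congruent models differ by a term involving the derivative of $\lambda$; see \eqref{eq:congruent}.

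We condition on the existence of a recent sample. Let $\hat n$ be the number of recent samples and $n$ its conditional mean. We let $n\to\infty$, so the data come from a single large tree. The notation $Y=O_P(y_n)$ means that for each $\alpha>0$ there is a $C$ such that $P(|Y|>Cy_n)\leq\alpha$ for all large $n$. All bounds are uniform over admissible models and over $\tau_0$ in a compact subset of $(0,1)$. The letters $c,C$ denote positive constants with the same uniformity.

Our estimators use $k$ and $L$, and they use $n$ to set bandwidths. One may replace $n$ by the power of two nearest to $\hat n$: by Lemma~\ref{lem:families}, outside an event of arbitrarily small probability this takes boundedly many values, all comparable to $n$. An estimator whose formula is undefined is set to $1$.

\subsection{Dating common ancestors from pairs of samples}
It is convenient to measure time by the amount of sampling. Put
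\[
m(\tau)=\exp\int_\tau^1(\lambda-\mu-\psi),\qquad \nu=\int_0^1\psi m,\qquad f=\frac{\psi m}{\nu},\qquad x(\tau)=\int_{\tau_0}^{\tau}f .
\]
Then $f$ is the density of recent sampling dates. It is bounded above and below and has $k$ bounded derivatives. On the scale $x$ the rates are $\lambda_*=\lambda/f$, $\mu_*=\mu/f$ and $\psi_*=\psi/f=\nu/m$, and the target time is $0$. The letters $s,t,u,v$ denote times on this scale, which we also use to index $\phi$. With $q=2\lambda_*\psi_*$, and primes for derivatives in $x$,
\begin{equation}\label{eq:recover}
\lambda=f\lambda_*,\qquad \psi=\frac{fq}{2\lambda_*},\qquad
\mu=\lambda-\psi-\frac{\mathrm d\log\psi_*}{\mathrm d\tau}=\lambda-\psi-f\Big(\frac{q'}{q}-\frac{\lambda_*'}{\lambda_*}\Big).
\end{equation}
It is thus enough to estimate $f$, $q$ and $\lambda_*$, with first derivatives of the last two. The position $x_i=x(\tau_i)$ of a recent sample is estimated by $\hat x_i$, the number of samples between $\tau_0$ and $\tau_i$, divided by $\hat n$ and given the sign of $\tau_i-\tau_0$.

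Call a mutation novel if no old sample carries it. For recent samples $i$ and $j$, define
\[
W_{ij}=\mathbf 1\{X_i\cap X_j\text{ contains a novel mutation}\},\qquad D_{ij}=|X_j\setminus X_i|.
\]
The sequences enter our estimators only through the sums over recent samples
\[
S_z(a,b)=\frac1{\hat n}\sum_{i\neq j}a'(\hat x_i)\,b(\hat x_j)\,W_{ij}\,z^{D_{ij}},\qquad
V(a)=\frac1{\hat n}\sum_i a(\hat x_i)\,W_{ii},
\]
where $z\in[0,1]$ and $0^0=1$. The factor $W_{ij}$ discards distantly related pairs and so controls the variance.

Choose a constant $h_0>0$ such that $[-5h_0,5h_0]\subset x([\tau_0/2,(1+\tau_0)/2])$ in every admissible model. Write $A_h(s)=h^{-1}A(s/h)$. A \emph{test function of width $h$} is a function $A_h$ with $n^{-1/2}\leq h\leq h_0$, where $A$ is a fixed smooth function supported in $[-4,4]$. In $S_z(a,b)$ we always take test functions for which the support of $a$ lies entirely to the right of the support of $b$. Hence $i$ is the older sample.

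To describe what these sums measure, call an individual alive at $\tau=1$ a founder if it has a sampled descendant. Let $N$ be the number of founders. Let $\F$ record the set of founders, together with the genealogy, uniform variables and mutations older than $\tau=1$. Given $\F$, the founders' families are independent, and each is a birth-death process conditioned to contain a sample. In particular $\bar n:=\E(\hat n\mid\F)=N\nu/\sigma(1)$.

Given $\F$ and $u>t$, let $\E_{u,t}$ denote expectation for the following random line. Choose a founder uniformly and continue its ancestral line to time $t$. Place births on the continuation as a Poisson process of rate $2\lambda_*$, each independently visible with probability $\sigma$, and add a visible birth at $u$. Follow a uniformly chosen daughter at each birth, and generate mutations as in Definition~\ref{def:model}. On this line,
\begin{itemize}
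\item $W$ indicates that a novel mutation is present just before the birth at $u$;
\item $D$ counts the mutations acquired from $u$ to $t$, including the burst at $u$;
\item $M$ counts the births strictly between $u$ and $t$;
\item $R$ is the clock rate integrated, in calendar time, from $u$ to $t$.
\end{itemize}
The births between $u$ and $t$ are independent of $W$, and $M$ is Poisson with mean $\Lambda(t,u)=\int_t^u2\lambda_*$. The function $w(u)=\E_{u,t}(W)$ does not depend on $t$. It satisfies $c\leq w(u)\leq1$ for $|u|\leq5h_0$, since any nonempty burst between the founder and $u$ forces $W=1$. Given the genealogical data, the uniform variables on the line are independent and uniform. Jensen's inequality therefore gives
\begin{equation}\label{eq:clock}
\E\big[\E_{u,t}(R^p)\big]\leq C_p(u-t)^p,\qquad \E\big[\E_{u,t}(R\,\mathbf 1_{M\geq1})\big]\leq C(u-t)^2,
\end{equation}
where the outer expectation is over $\F$.

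\begin{lemma}\label{lem:pairs}
Let $a$ and $b$ be test functions as above, of widths $h$ and $h'$, and put
\[
I_z(a,b)=\iint a(u)\,b(t)\,q(u)\,\E_{u,t}(Wz^D)\dd u\dd t .
\]
Then
\[
S_z(a,b)=I_z(a,b)+O_P\big((nh^3h')^{-1/2}\big),\qquad V(a)=\int aw+O_P\big((nh)^{-1/2}\big).
\]
\end{lemma}

In $S_z$, the function $a'$ is evaluated at a sampling date. In $I_z$, the function $a$ is evaluated at the unobserved date of a common ancestor.

\begin{proof}
We show here that if $\hat x_i$ and $\hat n$ are replaced by $x_i$ and $\bar n$, the two sums have conditional means exactly $I_z(a,b)$ and $\int aw$. Their fluctuations and the effect of the replacement are bounded in Appendix~\ref{app:errors}.

Consider first an unconditioned family. The expected number of lines that descend from an individual at time $u$ to time $t$, with births in $\mathrm dv_1,\ldots,\mathrm dv_l$ and nowhere else, is
\begin{equation}\label{eq:line}
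\e^{-\int_t^u(\lambda_*+\mu_*+\psi_*)}\prod_{j=1}^l2\lambda_*(v_j)\dd v_j
=\frac{m(t)}{m(u)}\;\e^{-\Lambda(t,u)}\prod_{j=1}^l2\lambda_*(v_j)\dd v_j .
\end{equation}
So lines have total mass $m(t)/m(u)$, the births on them are Poisson of rate $2\lambda_*$, and the other daughters start independent families. The samples descending from one individual at $\tau=1$ thus have constant intensity $\psi_*m=\nu$. Conditioning the family to contain a sample divides all intensities of samples, or of pairs of samples, by $\sigma(1)$. Summing over founders gives the claim for $V$.

An ordered pair $(i,j)$ in one family, with dates $s>t$, is joined at a birth at some time $u>s$. Apply \eqref{eq:line} to the three lines that meet there. Before conditioning, the intensity of $(u,s,t)$ is
\[
m(u)\cdot2\lambda_*(u)\cdot\frac{\nu}{m(u)}\cdot\frac{\nu}{m(u)}=\nu q(u).
\]
The mutations on the line to $j$ depend on the line from $u$ to $i$ only through the fact that the birth at $u$ is visible. After averaging over founders, $(W_{ij},D_{ij})$ therefore has the law of $(W,D)$ under $\E_{u,t}$, for every $s$. Pairs within families contribute
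\[
\iint a'(s)\,b(t)\int_s^{x(1)}q(u)\,\E_{u,t}(Wz^D)\dd u\dd s\dd t ,
\]
which is $I_z(a,b)$ after integration by parts in $s$.

If $i$ and $j$ descend from different founders, then $W_{ij}$ and $D_{ij}$ are determined by $\F$, the two founders and the line to $j$. The family of $i$ is independent of that line, and its samples have constant intensity. These pairs contribute a multiple of $\int a'=0$.
\end{proof}

For the rest of the paper, let
\[
\delta=n^{-1/(2k+3)},\qquad\text{so that}\qquad(n\delta)^{-1/2}=\delta^{k+1}.
\]
Fix smooth functions $K$ and $B$ supported in $[-1,1]$ with integral one, such that $B\geq0$ and the moments of $K$ of orders $1,\ldots,k$ vanish. Put $B^\pm(s)=B(s\mp3)$.

\begin{lemma}\label{lem:q}
In every admissible model, $f(\tau_0)$ and $q(0)$ can be estimated with error $O_P(\delta^k)$, and $q'(0)$ with error $O_P(\delta^{k-1})$. More generally, suppose that for some $z$,
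\[
\int B^-_{h_0}(t)\,\E_{u,t}(Wz^D)\dd t=w(u)\chi(u)\qquad(|u|\leq h_0),
\]
where $\chi$ and its first $k$ derivatives are uniformly bounded. Then $(q\chi)^{(j)}(0)$ can be estimated with error $O_P(\delta^{k-j})$ for $j=0,1$.
\end{lemma}
\begin{proof}
The estimator $\hat n^{-1}\sum_iK_\delta(\tau_i-\tau_0)$ differs from $\int K_\delta(\tau-\tau_0)f(\tau)\dd\tau=f(\tau_0)+O(\delta^k)$ by $O_P((n\delta)^{-1/2})$, by Lemma~\ref{lem:families} and Chebyshev's inequality.

The statement on $q$ is the case $z=1$, $\chi=1$ of the general one. Since the clock may be rough, $w$ need not be smooth, and we treat it as the design density of a local polynomial regression. Let $a_j(u)=(u/\delta)^jB_\delta(u)$. For $0\leq j,l<k$, put $\Gamma_{jl}=\int a_{j+l}w$ and $\theta_l=\delta^l(q\chi)^{(l)}(0)/l!$. Lemma~\ref{lem:pairs} and Taylor's theorem give
\[
S_z(a_j,B^-_{h_0})=\sum_l\Gamma_{jl}\theta_l+O_P(\delta^k),\qquad V(a_{j+l})=\Gamma_{jl}+O_P(\delta^{k+1}).
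\]
As $w\geq c$ and $B\geq0$, the eigenvalues of $\Gamma$ are bounded below. Solving the empirical linear system therefore yields every $\theta_l$ with error $O_P(\delta^k)$.
\end{proof}

The functions $f$ and $q$ are the same in congruent models. The remaining quantity, $\lambda_*$, is the one for which hidden births are needed.

\subsection{Estimation with unknown bursts and an unknown clock}
In a short time a clock rarely produces two mutations, while a single birth can. This is enough to separate the two.

\begin{theorem}\label{th:general}
There are estimators, computed from the alignment alone, that in every admissible model have error $O_P(n^{-1/8})$ for $\lambda(\tau_0)$ and $\psi(\tau_0)$, and error $O_P(n^{-1/16})$ for $\mu(\tau_0)$.
\end{theorem}
\begin{proof}
Let $\eps\to0$ with $\eps\geq n^{-1/8}$. Put $a=B^+_\eps$ and $\kappa=\int aqw$, so that $c\leq\kappa\leq C$. Take $z\in[1/3,1]$. Jensen's inequality gives $\phi_0(z)\geq3^{-L}$.

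Let $\Pi$ be the product of $\phi_v(z)$ over the times $v$ of the $M$ births between $u$ and $t$. Averaging over the mutations counted by $D$ gives
\[
\E_{u,t}(Wz^D)=\phi_u(z)\,\E_{u,t}\big(W\Pi\,\e^{-(1-z)R}\big).
\]
We have $|\Pi\e^{-(1-z)R}-\Pi+(1-z)R|\leq R^2+R\,\mathbf 1_{M\geq1}$ and
\[
\E_{u,t}(W\Pi)=w(u)\exp\Big(-\int_t^u2\lambda_*(v)(1-\phi_v(z))\dd v\Big).
\]
Hence, for $|t|,|u|\leq4\eps$,
\[
\E_{u,t}(Wz^D)=w(u)\phi_u(z)-\phi_0(z)\Big[2\lambda_*(0)(1-\phi_0(z))\,w(u)(u-t)+(1-z)\E_{u,t}(WR)\Big],
\]
up to a remainder whose absolute value has mean $O(\eps^2)$ by \eqref{eq:clock}. Integrate this against $a(u)q(u)b(t)$ with $b=K_\eps$ and with $b=(K')_\eps$. In the second case $\int b=0$ and $\int b(t)(u-t)\dd t=\eps$. Since $(n\eps^4)^{-1/2}\leq\eps^2$, Lemma~\ref{lem:pairs} yields
\begin{align}
S_z(a,K_\eps)&=\kappa\,\phi_0(z)+O_P(\eps),\label{eq:level}\\
S_z(a,(K')_\eps)&=-\eps\kappa\,\phi_0(z)\,g(z)+O_P(\eps^2),\nonumber
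\end{align}
where
\[
g(z)=2\lambda_*(0)(1-\phi_0(z))+(1-z)\varrho,\qquad
\varrho=\frac1{\eps\kappa}\iint a(u)(K')_\eps(t)q(u)\E_{u,t}(WR)\dd u\dd t .
\]
The variable $\varrho$ is $O_P(1)$. It need not converge, but it does not depend on $z$. Consequently
\begin{equation}\label{eq:cancel}
\lambda_*(0)=\frac{2g(2/3)-g(1/3)}{2\,[1-2\phi_0(2/3)+\phi_0(1/3)]}.
\end{equation}
The sequence $1-2(2/3)^l+(1/3)^l$ vanishes for $l=0,1$ and is at least $2/9$ for $l\geq2$. The bracket in \eqref{eq:cancel} is thus at least $2/(9L)$. We insert the estimators
\[
\hat\phi(z)=\frac{S_z(a,K_\eps)}{S_1(a,K_\eps)},\qquad \hat g(z)=-\frac{S_z(a,(K')_\eps)}{\eps\,S_z(a,K_\eps)}
\]
into \eqref{eq:cancel} and obtain $\lambda_*(0)$ with error $O_P(\eps)$.

Now take $\eps=n^{-1/8}$. As $\delta^k\leq\eps$, Lemma~\ref{lem:q} and \eqref{eq:recover} give $\lambda$, $\psi$ and $\log\psi_*$ at $\tau_0$ with error $O_P(\eps)$. Repeat the construction at $\tau_0+\sqrt\eps$. The function $\log\psi_*=\log\nu-\log m$ has a bounded second derivative in $\tau$, so the difference quotient estimates its first derivative with error $O_P(\sqrt\eps)$. By \eqref{eq:recover}, this gives $\mu(\tau_0)$.
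\end{proof}

\subsection{Estimation with the optimal exponent}
The previous proof cancels the clock to first order. With Poisson bursts it can be cancelled to any order. On a short stretch, the Poisson mean of $D$ is close to an integer multiple of the mean burst size. We construct a function of $D$ whose expectation rounds this mean to the corresponding number of births.

\begin{theorem}\label{th:poisson}
Consider admissible models whose bursts are Poisson, with an unknown and possibly time-dependent mean. For every $\gamma>0$ there are estimators, computed from the alignment alone, with error $O_P(n^{-k/(2k+3)+\gamma})$ for $\lambda(\tau_0)$ and $\psi(\tau_0)$, and error $O_P(n^{-(k-1)/(2k+3)+\gamma})$ for $\mu(\tau_0)$.
\end{theorem}
\begin{proof}
We may assume $\gamma\leq1/(2k+3)$. Let $\eps=n^{-\gamma/2}$, so that $\eps\geq\max(\delta,n^{-1/8})$. Fix an integer $J\geq2$ with $\eps^J\leq\delta^{k+1}$. Constants may now depend on $J$. As before, $a=B^+_\eps$ and $\kappa=\int aqw$.

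The mean burst size $\eta(v)=-2\log\phi_v(1/2)$ is Lipschitz and lies in $[1/L,L]$. Let $\hat\eta$ be $-2\log\hat\phi(1/2)$, truncated to this interval. By \eqref{eq:level}, $\hat\eta-\eta(0)=O_P(\eps)$.

Put $d=J^2-1$. By Hermite interpolation in the variable $\e^{-y/d}$, there is a unique function
\[
\Phi(y)=\sum_{l=0}^{d}p_l\,\e^{-ly/d}
\]
such that, for each $i=0,\ldots,J-1$,
\[
\Phi\big((i+1)\hat\eta\big)=i,\qquad \Phi^{(j)}\big((i+1)\hat\eta\big)=0\quad(1\leq j<J).
\]
The coefficients $p_l$ are continuous functions of $\hat\eta\in[1/L,L]$ and hence bounded. So are $\Phi$ and $\Phi^{(J)}$ on $[0,\infty)$. With $z_l=1-l/d$, define
\[
S_\Phi(b)=\sum_{l=0}^dp_l\,S_{z_l}(a,b)
\]
for test functions $b$ of width $\delta$ supported in $[-\delta,\delta]$. The coefficients depend on the data, but they are bounded and the $z_l$ are fixed. Applying Lemma~\ref{lem:pairs} to each term gives
\begin{equation}\label{eq:SPhi}
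S_\Phi(b)=\sum_lp_l\,I_{z_l}(a,b)+O_P(\eps^{-3/2}\delta^{k+1}).
\end{equation}

We evaluate the sum on the right for an arbitrary fixed value of $\hat\eta$. Under $\E_{u,t}$, given $W$, the birth times and the clock, $D$ is Poisson. Its mean $Y$ is $R$ plus the sum of $\eta$ over the $M+1$ births from $u$ to $t$. The conditional mean of $z_l^D$ is $\e^{-lY/d}$, and therefore
\[
\sum_lp_l\,\E_{u,t}(Wz_l^D)=\E_{u,t}\big(W\Phi(Y)\big).
\]
Let $|t|,|u|\leq4\eps$. If $M<J$, Taylor's theorem at $(M+1)\hat\eta$ shows that
\[
|\Phi(Y)-M|\leq C\,|Y-(M+1)\hat\eta|^J\leq C\big(|\hat\eta-\eta(0)|^J+\eps^J+R^J\big).
\]
If $M\geq J$, we use $|\Phi(Y)-M|\leq C+M$. Since $M$ is Poisson with mean $O(\eps)$, this case contributes $O(\eps^J)$ to the expectation. Finally, $\E_{u,t}(WM)=w(u)\Lambda(t,u)$. These bounds are uniform in $\hat\eta$, so \eqref{eq:clock}, \eqref{eq:SPhi} and the choice of $J$ give
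\begin{equation}\label{eq:rounded}
S_\Phi(b)=\iint a(u)b(t)q(u)w(u)\Lambda(t,u)\dd u\dd t+O_P(\eps^{-3/2}\delta^{k+1}).
\end{equation}
The clock now enters the leading term only through the weight $w$.

Take $b=(K^{(j+1)})_\delta$ with $j\in\{0,1\}$. Since $\partial_t\Lambda(t,u)=-2\lambda_*(t)$, integration by parts gives
\[
\int b(t)\Lambda(t,u)\dd t=2(-1)^j\delta^{j+1}\int K_\delta\,\lambda_*^{(j)}
=2(-1)^j\delta^{j+1}\big[\lambda_*^{(j)}(0)+O(\delta^{k-j})\big].
\]
This does not depend on $u$, so the remaining integral in \eqref{eq:rounded} is $\kappa$. By Lemma~\ref{lem:pairs}, $S_1(a,K_\delta)=\kappa+O_P(\eps^{-3/2}\delta^{k+1})$. We conclude that
\[
\frac{(-1)^j\,S_\Phi\big((K^{(j+1)})_\delta\big)}{2\delta^{j+1}\,S_1(a,K_\delta)}=\lambda_*^{(j)}(0)+O_P(\eps^{-3/2}\delta^{k-j}).
\]
As $\eps^{-3/2}\leq n^\gamma$, the theorem follows from Lemma~\ref{lem:q} and \eqref{eq:recover}.
\end{proof}

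If all lineages follow the same clock, the burst distribution can be left unspecified and the factor $n^\gamma$ disappears. This case includes negative binomial bursts with a strict clock, which is the version of the gamma spike model \citep{douglas} for mutation counts.

\begin{theorem}\label{th:common}
Consider admissible models in which the unknown clock rate $r$ is a function of $\tau$ alone. Suppose that on $[0,1]$ the functions $r(\tau)$, $\phi_\tau(1/3)$ and $\phi_\tau(2/3)$ have $k$ derivatives bounded by $L$. Then the conclusion of Theorem~\ref{th:poisson} holds with $\gamma=0$, whether or not the bursts are Poisson.
\end{theorem}
\begin{proof}
For $z\in\{1/3,2/3\}$, let $g_v(z)=2\lambda_*(v)(1-\phi_v(z))+(1-z)r_*(v)$ with $r_*=r/f$, and put $G_z(t)=\exp\int_0^tg_v(z)\dd v$. The function $G_z$ has $k+1$ bounded derivatives, and
\[
\E_{u,t}(Wz^D)=w(u)\,\phi_u(z)\,G_z(t)/G_z(u).
\]
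For $a=B^+_{h_0}$ it follows that $I_z(a,b)=\kappa_z\int bG_z$, where $\kappa_z\in[c,C]$ does not depend on $b$. By Lemma~\ref{lem:pairs},
\[
(-\delta)^{-j}S_z\big(a,(K^{(j)})_\delta\big)=\kappa_zG_z^{(j)}(0)+O_P(\delta^{k+1-j}),\qquad j=0,1,2.
\]
Since $G_z(0)=1$, this gives $\kappa_z$, and then the value and the first derivative of $v\mapsto g_v(z)$ at $0$ with errors $O_P(\delta^k)$ and $O_P(\delta^{k-1})$. Moreover, $S_z(a,B^-_{h_0})$ gives $y_z=\int B^-_{h_0}G_z\in[c,C]$ with error $O_P(\delta^{k+1})$.

Apply Lemma~\ref{lem:q} with $\chi(u)=y_z\phi_u(z)/G_z(u)$. All factors of $q\chi$ other than $\phi_u(z)$ have already been estimated. We thus obtain the value and first derivative of $u\mapsto\phi_u(z)$ at $0$, again with errors $O_P(\delta^k)$ and $O_P(\delta^{k-1})$. Identity \eqref{eq:cancel} holds at every time $v$, with $g_v$ and $\phi_v$ in place of $g$ and $\phi_0$. This identity and its derivative give $\lambda_*(0)$ and $\lambda_*'(0)$ with the same errors, and \eqref{eq:recover} completes the proof.
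\end{proof}

\subsubsection*{Implications for population size}
Given the individuals alive at $\tau=1$, the number alive at $\tau_0$ and the number $\hat n$ are sums of independent terms with means $m(\tau_0)$ and $\nu$ and bounded variances. Conditioning on a recent sample multiplies probabilities by at most $1/\sigma(1)$. The ratio of the two numbers is therefore $1/\psi_*(0)+O_P(n^{-1/2})$. Inserting our estimates into $2\hat n\lambda_*(0)/q(0)$ gives the realized population size at $\tau_0$, including all individuals that left no sampled descendant. Its relative error obeys the bound stated for $\lambda$ in each theorem.

\subsection{Limits to estimation when the tree is known}
We now give the observer the true dated tree, and then also the hidden births. We use two known facts. The dated tree is a Markov branching process in which lineages split at rate $\lambda\sigma$ and end in a sample at rate $\psi/\sigma$, where
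\begin{equation}\label{eq:sigma}
\frac{\mathrm d\sigma}{\mathrm d\tau}=(\lambda-\mu-\psi)\sigma-\lambda\sigma^2+\psi,\qquad\sigma(0)=0
\end{equation}
\citep{louca}. Given the tree, the numbers of hidden births on its branches $e$ are independent and Poisson with means $\beta_e=\int_e2\lambda(1-\sigma)\dd\tau$ \citep[Section~2 and Theorem~A.2]{ds}.

\begin{theorem}\label{th:lower}
Suppose that the observer is given
\begin{enumerate}
\item[(a)] the alignment and the dated tree, and put $h=n^{-1/(2k+3)}$; or
\item[(b)] these data and the number of hidden births on every branch, and put $h=(n\log n)^{-1/(2k+3)}$.
\end{enumerate}
There is a $c>0$ such that for all large $n$ there are two admissible models, both with Poisson bursts of mean $1$ and clock $r\equiv1$, with the following property. Every estimator of $\lambda(\tau_0)$ or $\psi(\tau_0)$ has error at least $ch^k$ with probability at least $1/4$ under one of the two models. The same holds for $\mu(\tau_0)$ with $ch^{k-1}$.
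\end{theorem}
\begin{proof}
The first model has $\lambda=3$ and $\mu=\psi=1$. Its value of $n$ is continuous in $T$ and tends to infinity, so $T$ can be chosen to match any large $n$. Fix a smooth function $A$ supported in $[-1,1]$ with $\int A=0$, $A(0)\neq0$ and $A'(0)\neq0$. For a small constant $\alpha>0$, the second model is
\begin{equation}\label{eq:congruent}
\tilde\lambda=3+\alpha h^kA\Big(\frac{\tau-\tau_0}{h}\Big),\qquad
\tilde\psi=\frac3{\tilde\lambda},\qquad
\tilde\mu=\tilde\lambda-\tilde\psi-1+\frac{\mathrm d\log\tilde\lambda}{\mathrm d\tau}.
\end{equation}
It is admissible if $\alpha$ is small. Substitution shows that $\tilde\sigma=3\sigma/\tilde\lambda$ solves \eqref{eq:sigma} for these rates. Hence $\tilde\lambda\tilde\sigma=\lambda\sigma$ and $\tilde\psi/\tilde\sigma=\psi/\sigma$. The two models thus have the same distribution of dated trees and the same $n$. At $\tau_0$, their birth and sampling rates differ by at least $c\alpha h^k$, and their death rates by at least $c\alpha h^{k-1}$.

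Let $\Delta_e=\tilde\beta_e-\beta_e=2\int_e(\tilde\lambda-\lambda)$. Since $\int A=0$, this vanishes unless $e$ has an endpoint within $h$ of $\tau_0$. In all cases $|\Delta_e|\leq C\alpha h^k\min(h,|e|)$, where $|e|$ is the duration of the branch. On $[\tau_0/2,1]$ the rates $\lambda\sigma$ and $\psi/\sigma$ are bounded. The mean number of lineages there is at most $n$, because coexisting lineages lead to distinct recent samples. It follows that the mean number of branches with $\Delta_e\neq0$ is at most $Cnh$. It also follows that the pairs of endpoints of branches contained in $[\tau_0/2,1]$ have intensity at most $Cn$.

Write $\mathcal H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. This quantity is subadditive over independent components, and $\mathcal H$ bounds the total variation distance. As the tree has the same distribution in both models, we may bound $\mathcal H^2$ given the tree and then average.

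In case (a), the data are equivalent to the tree and the number of mutations on each branch. Let $F$ be the Poisson distribution with mean $1$. The count on $e$ has distribution $Q_{\beta_e}$, where $Q_\beta$ is the convolution of $F$, the Poisson distribution with mean $|e|$, and the compound Poisson distribution with rate $\beta$ and jumps $F$. We have $\partial_\beta Q_\beta=Q_\beta*F-Q_\beta$. Convolution with a common distribution cannot increase the $\chi^2$-divergence, so
\[
4\,\big\|\partial_\beta\sqrt{Q_\beta}\big\|_2^2=\chi^2(Q_\beta*F\,\|\,Q_\beta)\leq\chi^2(F*F\,\|\,F)=\e-1 .
\]
Thus $\mathcal H^2(Q_{\beta_e},Q_{\tilde\beta_e})\leq\Delta_e^2$. For the whole data, $\mathcal H^2\leq C\alpha^2nh^{2k+3}=C\alpha^2$.

In case (b), the mutations have the same conditional distribution in both models, given the tree and the numbers of hidden births. For those numbers, branch $e$ contributes at most $(\tilde\beta_e^{1/2}-\beta_e^{1/2})^2\leq\Delta_e^2/\beta_e$. In the first model, an individual's next event is a death with probability $1/5$. Hence $1-\sigma\geq1/5$ and $\beta_e\geq|e|$. A branch with $\Delta_e\neq0$ that is not contained in $[\tau_0/2,1]$ has duration at least $c$. Altogether,
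\[
\mathcal H^2\leq C\alpha^2h^{2k}\,nh\Big(h^2+\int_0^1\frac{\min(h,l)^2}{l}\dd l\Big)\leq C\alpha^2nh^{2k+3}\log\frac1h\leq C\alpha^2 .
\]

In either case, a small $\alpha$ makes the total variation distance at most $1/2$. Every test between the models then errs with probability at least $1/4$ under one of them. Applying this to the test that chooses the model closer to the estimate proves the theorem.
\end{proof}

The same pair of models shows that the assumption on burst sizes cannot be dropped.

\begin{theorem}\label{th:single}
Suppose that a burst consists of one mutation with a known probability $p$ and is empty otherwise. There are two models with different values of each of $\lambda(\tau_0)$, $\mu(\tau_0)$ and $\psi(\tau_0)$ that, for every $T$, give the same joint distribution of the alignment and the dated tree. Both have admissible rates and a smooth clock common to all lineages.
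\end{theorem}
\begin{proof}
Use the constant rates above and the rates \eqref{eq:congruent}, with $h$ and $\alpha$ small and fixed. Give them the clocks $r=1/2$ and $\tilde r=1/2-2p(\tilde\lambda-\lambda)$. The dated trees have the same distribution. Given the tree, the mutation counts on different branches are independent. The count on $e$ is a Bernoulli variable with mean $p$ plus an independent Poisson variable with mean $p\beta_e+\int_er=p\tilde\beta_e+\int_e\tilde r$.
\end{proof}

\section{Discussion}
Hidden births distinguish congruent birth-death models \citep{ds}. We have shown that, under sampling through time and the assumptions of Definition~\ref{def:model}, they can be exploited from a single alignment without building a tree or fitting a clock. For Poisson bursts, the attainable exponent is that of an observer who knows the dated tree and all numbers of hidden births. For a smooth mutation process shared by all lineages, the upper and lower bounds for the alignment agree up to a constant.

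The biological requirement is that simultaneous mutations occur at births and only there. Theorem~\ref{th:single} shows that they must occur. If bursts with the same distribution could also arise between births at an unknown time-dependent rate, lowering that rate by $2(\tilde\lambda-\lambda)$ would compensate for \eqref{eq:congruent} in the same way. Variation of the clock rate among lineages therefore leaves the rates estimable, whereas clustered mutation unrelated to birth need not.

Several questions remain. We do not claim that the exponents of Theorem~\ref{th:general} are optimal, and we do not know the best rate when both the bursts and the clock are unrestricted. Our method draws its time scale from sampling dates and does not cover samples taken only at the present. It also assumes positive sampling throughout the history, a single type of individual, and no recurrent mutation or sequencing error. Finally, the results are asymptotic. The constants in Theorem~\ref{th:poisson} depend on $\gamma$ through the order of interpolation, and we have not studied the estimators at realistic sample sizes.

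\appendix

\section{Independent groups within one genealogy}
The two lemmas below divide the genealogy into about $n$ conditionally independent parts with bounded moments.

\begin{lemma}\label{lem:families}
\begin{enumerate}
\item[(a)] Take at most four founders, and let $Z(I)$ count the samples in their families with $x_i$ in the interval $I$. Given $\F$, we have $\E Z(I)^4\leq C|I|$, and the mean number of pairs of distinct such samples in $I\times I'$ is at most $C|I||I'|$. If $I$ and $I'$ are disjoint, then also $\E[Z(I)^2Z(I')^2]\leq C|I||I'|$.
\item[(b)] We have $cN\leq\bar n\leq CN$. Both $N/n$ and $n/N$ are $O_P(1)$, and $\hat n/\bar n=1+O_P(n^{-1/2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
An individual is sampled within one unit of time, before any other event, with probability at least $L^{-1}\e^{-3L}$. Hence $\sigma(1)\geq c$, and it suffices to prove (a) for unconditioned families. By thinning and pruning, these can be embedded in a Yule forest of rate $L$ on $[0,1]$, with the samples among independent Poisson marks of rate $L$. The final size $Y$ of the forest has finite moments of all orders. Given the forest, the times of the marks form a Poisson process of intensity at most $CY$ on the scale $x$. The three bounds follow from the moments of the Poisson distribution.

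For (b), the first claim holds because $\nu$ and $\sigma(1)$ are bounded above and below. The population size at $\tau=1$ is geometric when conditioned to be positive \citep{kendall}, and independent thinning preserves this property. So $N$ is geometric on $\{1,2,\ldots\}$ with mean $n\sigma(1)/\nu$. In particular $P(N\leq y)\leq Cy/n$, which with Markov's inequality gives the second claim. The last claim follows from $\operatorname{Var}(\hat n\mid\F)\leq CN$.
\end{proof}

Put two individuals alive at $\tau=1$ in the same group if their most recent common ancestor has no old sample among its descendants. This defines an $\F$-measurable partition. A mutation shared by two individuals is carried by all descendants of their common ancestor. Hence $W_{ij}=0$ unless $i$ and $j$ descend from the same group. Let $N_G$ be the number of founders in group $G$.

\begin{lemma}\label{lem:groups}
We have $\sum_GN_G^4=O_P(n)$.
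\end{lemma}
\begin{proof}
We first work without conditioning on a recent sample. The sum is at most $\sum_v|G(v)|^3$, where $v$ runs over the individuals alive at $\tau=1$ and $G(v)$ is the group of $v$. Apply \eqref{eq:line} in calendar time on $[1,T]$. The mean of the latter sum is the mean population size at $\tau=1$ multiplied by $\E|G|^3$, where $G$ is the group of a line from which independent side families branch off at rate $2\lambda$.

Call a side family marked if it contains an old sample. The marked and the unmarked families form independent Poisson processes, and the marked ones have rate at least $c$ at times $\tau\geq2$. Let $1+\Theta$ be the starting time of the youngest marked family, or $T$ if there is none. Then $\Theta$ has a uniformly exponential tail. The number $|G|-1$ is the total size at $\tau=1$ of the unmarked families that start in $(1,1+\Theta)$.

Follow one side family forwards in time. Let $Y$ be its current size and $\xi=1+L^{-2}$. Until the first sample, the process $\xi^Y\mathbf 1\{\text{no sample so far}\}$ has drift
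\[
Y\xi^Y\big[\lambda(\xi-1)+\mu(\xi^{-1}-1)-\psi\big]\leq0,
\]
and afterwards it is zero. It is thus a nonnegative supermartingale. At $\tau=1$ this gives $\E(\xi^Y;\text{unmarked})\leq\xi$, whenever the family started. Given $\Theta$, the variable $|G|-1$ is therefore compound Poisson with its first three cumulants at most $C\Theta$. Hence $\E|G|^3\leq C$.

Since $\sigma(1)\geq c$, we have shown that $\E\sum_GN_G^4\leq C\,\E N$. Both variables vanish when there is no recent sample, so the inequality persists under our conditioning. Its right side is then at most $Cn$.
\end{proof}

\section{Error bounds for the pair statistics}\label{app:errors}
\begin{lemma}\label{lem:ranks}
Define $\hat x(\tau)$ for all $\tau\in[0,1]$ in the same way as $\hat x_i$. For $n^{-1/2}\leq h\leq h_0$,
\[
\sup_{|x(\tau)|\leq5h}|\hat x(\tau)-x(\tau)|=O_P\big(\sqrt{h/n}\big).
\]
\end{lemma}
\begin{proof}
We condition on $\F$ and treat $x\geq0$; the other side is identical. Let $Z_v(x)$ count the samples of founder $v$ in $[0,x]$, so that $\sum_v\E Z_v(x)=\bar nx$. With independent random signs $\zeta_v$, symmetrization gives
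\[
\E\sup_{x\leq5h}\Big|\sum_vZ_v(x)-\bar nx\Big|\leq2\sum_{l\geq1}\E\sup_{x\leq5h}\Big|\sum_v\zeta_v\mathbf 1\{Z_v(x)\geq l\}\Big|.
\]
For fixed $l$ and given the families, the inner sum performs a simple random walk as $x$ increases. By Doob's inequality and Lemma~\ref{lem:families}(a), its expected maximum is at most
\[
2\sqrt{N\,P(Z_1(5h)\geq l)}\leq Cl^{-2}\sqrt{Nh}.
\]
Sum over $l$, divide by $\hat n$ and apply Lemma~\ref{lem:families}(b).
\end{proof}

\begin{proof}[Completion of the proof of Lemma~\ref{lem:pairs}]
First use $x_i$ and $\bar n$ in the definition of $S_z(a,b)$. The sum splits into contributions of groups, which are independent given $\F$. Each term is at most $Ch^{-2}h'^{-1}$ in absolute value. It vanishes unless $(x_i,x_j)\in I\times I'$, where $I$ and $I'$ are disjoint intervals of lengths at most $8h$ and $8h'$. Expand the square of a group's contribution over quadruples of its founders. Lemma~\ref{lem:families}(a) bounds the conditional variance of the normalized sum by
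\[
\frac{C}{\bar n^2}\,h^{-4}h'^{-2}\cdot hh'\sum_GN_G^4=O_P\big((nh^3h')^{-1}\big),
\]
where we used Lemmas~\ref{lem:families}(b) and~\ref{lem:groups}. Chebyshev's inequality gives the required bound on the fluctuation.

Next we restore the $\hat x_i$. By Lemma~\ref{lem:ranks} and the monotonicity of $\hat x$, with probability tending to one only pairs with $W_{ij}=1$, $|x_i|\leq5h$ and $|x_j|\leq5h'$ contribute to either version of the sum. Their number has conditional mean at most $Chh'\sum_GN_G^2$ and is thus $O_P(nhh')$. Uniformly over these pairs, the term changes by
\[
h^{-2}h'^{-1}\,O_P\big((nh)^{-1/2}+(nh')^{-1/2}\big).
\]
The normalized sum therefore changes by $h^{-1}O_P((nh)^{-1/2}+(nh')^{-1/2})$, which is $O_P((nh^3h')^{-1/2})$ since $h,h'\leq1$. Finally, restoring $\hat n$ multiplies the sum by $1+O_P(n^{-1/2})$. As $I_z(a,b)$ is bounded, this stays within the same error.

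The argument for $V(a)$ uses single families in place of groups. Its terms are at most $C/h$, so its conditional variance is at most $CN/(\bar n^2h)$. Restoring the $\hat x_i$ changes $O_P(nh)$ terms, each by $h^{-2}O_P(\sqrt{h/n})$. Both effects on $V(a)$, and that of restoring $\hat n$, are $O_P((nh)^{-1/2})$.
\end{proof}

\end{document}
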